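# EXCEPTIONAL SETS FOR FULL STABILITY IN CONSTRAINED AND MINIMAX PROBLEMS WITHOUT NONDEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines on how large a set of parameters full stability of local minimizers can be lost when neither nondegeneracy nor reducibility is assumed. We consider composite problems with $\mathcal C^2$ data, $n$ variables, and an outer function of $m$ variables. We assume a Robinson-type qualification condition, continuity of the minimizer with uniformly Lipschitzian dependence on tilts, and a parameterization that moves the values and gradients of the constraints freely. If the outer function is semialgebraic or, more generally, definable, and whether or not it is convex, then full stability holds outside a closed set of codimension at least $2+\max\{n-m,0\}$. Generic one-parameter families avoid this set, although they need not avoid degeneracy. For an arbitrary convex outer function the exceptional set may have positive measure. In that case we prove that locally, outside a set of measure $O(t^{-3-\max\{n-m,0\}})$, the minimizer satisfies a Lipschitz estimate with constant $t$ against all nearby perturbations at once. Both exponents are best possible for all $n$ and $m$.

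## 1 Introduction

A local minimizer is fully stable in the sense of Levy, Poliquin and Rockafellar [11] if it responds in a single-valued and Lipschitzian way to perturbations of both the data and the linear part of the objective. Mordukhovich and Sarabi [15] studied this notion for conic and minimax problems. Under reducibility and nondegeneracy they showed that it is equivalent to tilt stability and to strong regularity of the KKT (Karush-Kuhn-Tucker) system, and they deduced Lipschitz continuity of projections onto moving sets. Recent extensions of such equivalences, again under conditions of the nondegeneracy type, appear in [9, 16].

Without nondegeneracy the picture changes. Robinson's example [17], revisited in [12], is a strongly convex quadratic program satisfying the Slater condition whose solution is not Lipschitzian. Under uniform second-order growth one keeps Lipschitz continuity in the tilt and Hölder continuity in the other parameters [14]. Benko and Rockafellar [3] call a minimizer *fully substable* if it is continuous in all parameters and uniformly Lipschitzian in the tilt, and they express what separates this from full stability by a boundedness condition on graphical derivatives. We ask how often the two properties actually differ.

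The closest earlier results are of two kinds. Genericity theorems for nonlinear [19], semidefinite [1], and semialgebraic [7] problems say that almost every problem is nondegenerate. In the semialgebraic case this confines the loss of full stability to codimension one. That approach cannot give more, since nondegeneracy does fail on hypersurfaces (Example 5.3). On the other hand, Jongen, Jonker and Twilt [10] classified the singularities of generic one-parameter nonlinear programs, and solution paths of semidefinite programs are classified in [2]. These classifications depend on the particular cone.

Our results need no classification. They concern problems with $n$ variables and an outer function $\theta$ of $m$ variables. We assume full substability, a qualification condition (QC) of Robinson's type, and an ampleness condition (AP) on the parameterization. Put
$$\kappa:=1+\max\{n-m,0\}.\tag{1.1}$$

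- If $\theta$ is definable in an o-minimal structure, then full stability fails only on a set of codimension at least $\kappa+1\ge2$ (Theorem 3.4). Convexity is not needed, so semidefinite, power, exponential, and copositive cones are covered together with complementarity and rank constraints.
- If $\theta$ is convex but otherwise arbitrary, then the parameters from which some nearby perturbation moves the minimizer by more than $t$ times its size form a set of measure $O(t^{-\kappa-2})$ (Theorem 4.5).
- Neither exponent can be improved. For minimax problems with at most $n+1$ active functions, both are attained at every degenerate point (Corollary 5.2).

These statements isolate the effect of degenerate constraints. They do not address the loss of tilt stability itself.

Section 2 fixes the setting and collects the tools. Section 3 treats definable outer functions. There the sensitivity of a solution is bounded by the logarithmic derivative of a determinant, viewed as a polynomial in the constraint Jacobian, and the limits of these polynomials are counted by dimension. This refines the use of limits of tangent spaces in [9], and the matrices involved are relatives of the scaled pseudoinverses of [20].

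Section 4 treats arbitrary convex outer functions. For strongly convex problems with linear perturbations, calmness at almost every parameter already follows from Mignot's theorem [13]. Our point is the exact rate. The estimate is in the spirit of the measure estimates for elliptic equations in [5], and it borrows Aleksandrov's gradient image argument and John's ellipsoid. Section 5 proves sharpness and applies the results to minimax problems.

Notation follows [18]. Matrices carry the operator norm, $A^+$ is the pseudoinverse, $|E|$ is Lebesgue measure, and $\mathcal H^k$ is Hausdorff measure. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Tools of Variational Analysis and Tame Geometry

Let $\theta\colon\mathbb R^m\to(-\infty,\infty]$ be proper and lower semicontinuous with limiting subdifferential $\partial\theta$. Let $\varphi_0\colon\mathbb R^n\times\mathbb R^d\to\mathbb R$ and $\Phi\colon\mathbb R^n\times\mathbb R^d\to\mathbb R^m$ be $\mathcal C^2$-smooth. Consider
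$$\mathcal P(w,v):\qquad\text{minimize }\ \varphi_0(x,w)+\theta(\Phi(x,w))-\langle v,x\rangle\ \text{ over }x\in\mathbb R^n.$$
The parameter $(w,v)$ ranges over a space of dimension $N:=d+n$. A constraint $\Phi(x,w)\in\Theta$ corresponds to the indicator function $\theta=\delta_\Theta$. Given a reference triple $(\bar x,\bar w,\bar v)$, let $m_\gamma(w,v)$ and $M_\gamma(w,v)$ be the optimal value and the solution set of $\mathcal P(w,v)$ on the ball $\|x-\bar x\|\le\gamma$.

**Definition 2.1 (full stability and substability [11, 3]).** *Suppose that for some $\gamma>0$ the mapping $M_\gamma$ is single-valued around $(\bar w,\bar v)$ with $M_\gamma(\bar w,\bar v)=\bar x$. The minimizer $\bar x$ is FULLY STABLE if $M_\gamma$ and $m_\gamma$ are Lipschitzian around $(\bar w,\bar v)$. It is FULLY SUBSTABLE if they are continuous there and Lipschitzian in $v$ uniformly in $w$.*

With $F:=\nabla_x\varphi_0$, the stationary points form the set
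$$S(w,v):=\{x\mid v=F(x,w)+\nabla_x\Phi(x,w)^T\lambda\ \text{ for some }\lambda\in\partial\theta(\Phi(x,w))\}.$$
The vectors $\lambda$ occurring here are the multipliers. We write $H:=\nabla^2_{xx}(\varphi_0+\langle\lambda,\Phi\rangle)(x,w)$, $\bar z:=\Phi(\bar x,\bar w)$, and $\bar A:=\nabla_x\Phi(\bar x,\bar w)$. The following two conditions are used, and both persist at nearby points.

**(QC)** There is $C$ such that $\|\lambda\|\le C(1+\|A^T\lambda\|)$ whenever $\lambda\in\partial\theta(z)$ and $(z,A)$ is close to $(\bar z,\bar A)$.

**(AP)** The mapping $w\mapsto(\Phi(\bar x,w),\nabla_x\Phi(\bar x,w))\in\mathbb R^m\times\mathbb R^{m\times n}$ has surjective derivative at $\bar w$.

Condition (QC) makes the multipliers locally bounded. It is automatic for locally Lipschitzian $\theta$. For $\theta=\delta_\Theta$ it is equivalent, by compactness, to $N_\Theta(\bar z)\cap\ker\bar A^T=\{0\}$, which is the Robinson constraint qualification when $\Theta$ is convex. Condition (AP) holds, for instance, if the parameters include an affine term $Ax+u$ added to $\Phi$.

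**Definition 2.2 (branches and exceptional sets).** *A BRANCH on an open set $O\subset\mathbb R^N$ is a continuous selection $x(w,v)\in S(w,v)$ such that, for some $\ell>0$,*
$$\|x(w,v)-x(w,v')\|\le\ell\|v-v'\|\quad\text{for }(w,v),(w,v')\in O.\tag{2.1}$$
*Its EXCEPTIONAL SET $Z$ is the relatively closed set of points of $O$ around which it is not Lipschitzian. A branch with $x(\bar w,\bar v)=\bar x$ is ISOLATED if its graph coincides with that of $S$ near $(\bar w,\bar v,\bar x)$.*

Singular subgradients of $\theta$ at $z$ are limits of vectors $\tau_k\lambda_k$ with $\tau_k\downarrow0$, $\lambda_k\in\partial\theta(z_k)$, and $z_k\to z$. Hence (QC) gives $\partial^\infty\theta(z)\cap\ker A^T=\{0\}$ near $(\bar z,\bar A)$. By the chain rule [18, Theorem 10.6], nearby local minimizers are stationary and the basic constraint qualification of [11] holds. Then [11, Proposition 3.5] says that if $M_\gamma(\bar w,\bar v)=\{\bar x\}$, the function $m_\gamma$ is Lipschitzian around $(\bar w,\bar v)$ and the sets $M_\gamma(w,v)$ are nonempty and shrink to $\bar x$ as $(w,v)\to(\bar w,\bar v)$. In particular, under (QC), full substability is automatic for problems that are strongly convex in $x$ uniformly in $w$.

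**Proposition 2.3 (from minimizers to branches).** *Let $\bar x$ be fully substable and let (QC) hold. Then $M_\gamma$ is a branch on a neighborhood $O$ of $(\bar w,\bar v)$. For $(w,v)\in O$, the minimizer $M_\gamma(w,v)$ of $\mathcal P(w,v)$ is fully stable if and only if $(w,v)\notin Z$. If $\theta$ is convex, the branch is isolated.*

**Proof.** The first two assertions follow from the preceding facts, since by continuity the solution mappings defined by balls around $\bar x$ and around $M_\gamma(w,v)$ agree near $(w,v)$. For convex $\theta$ the objective is strongly amenable in $(x,w)$ and hence prox-regular. By [3, Theorem 1.1], $M_\gamma(w,v)$ is then the only stationary point near $\bar x$ whose objective value lies below some level exceeding the reference value. This restriction on values is automatic near the reference triple, because $\theta(z)\le\theta(\bar z)+\langle\lambda,z-\bar z\rangle$ with bounded $\lambda$. $\triangle$

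"Definable" refers to a fixed o-minimal structure on the real field, for instance the semialgebraic sets. We use the following facts [6].

- A definable set is a finite union of definable $\mathcal C^1$ manifolds.
- Definable mappings do not raise dimension, and they lower it if all nonempty fibers are infinite. If all fibers have dimension at most $k$, the dimension of the domain exceeds that of the image by at most $k$.
- If $X\neq\emptyset$ is definable, then $\dim(\operatorname{cl}X\setminus X)<\dim X$.

We also need the projection formula of Bolte, Daniilidis, Lewis and Shiota [4]. For definable $\theta$, it provides a finite partition of $\operatorname{dom}\theta$ into definable $\mathcal C^3$ manifolds $X_j$, on each of which $\theta$ is $\mathcal C^3$, such that
$$\operatorname{gph}\partial\theta\subset\bigcup_j\Lambda_j,\qquad\Lambda_j:=\{(z,\lambda)\mid z\in X_j,\ \lambda\in\nabla(\theta|_{X_j})(z)+N_{X_j}(z)\}.\tag{2.2}$$
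Each $\Lambda_j$ is a definable $\mathcal C^2$ manifold of dimension $m$ on which the form $\langle\lambda,dz\rangle$ is exact. Its tangent space $L$ at $(z,\lambda)$ is therefore *Lagrangian*: $\dim L=m$ and $\langle a,b'\rangle=\langle a',b\rangle$ for all $(a,b),(a',b')\in L$. Moreover, $L$ projects onto $T_{X_j}(z)$, and its vertical part $V:=\{b\mid(0,b)\in L\}$ equals $N_{X_j}(z)$.

## 3 Full Stability outside Codimension Two

Throughout this section $\theta$ is definable and not necessarily convex. We begin with linear algebra. Write a Lagrangian subspace as $L=\{(P\eta,Q\eta)\mid\eta\in\mathbb R^m\}$, so that $P^TQ=Q^TP$. Associate with it the complex-valued polynomial
$$J(A):=\det(P-\mathrm iAA^TQ),\qquad A\in\mathbb R^{m\times n}.\tag{3.1}$$
The subspace determines $J$ up to a nonzero real factor. The imaginary unit lets us dispense with any monotonicity of $L$.

**Lemma 3.1 (sensitivity as a logarithmic derivative).**

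**(i)** *$J(A)=0$ if and only if $V\cap\ker A^T\ne\{0\}$.*

**(ii)** *Let $J(A)\ne0$, and let $H\in\mathbb R^{n\times n}$ satisfy*
$$\|\xi\|\le\ell\|H\xi+A^Tb\|\quad\text{whenever }(A\xi,b)\in L.\tag{3.2}$$
*Then $(A\xi+h,b)\in L$ implies*
$$\|\xi\|\le\ell\|H\xi+A^Tb\|+(1+\ell+\ell\|H\|)\frac{\|\nabla J(A)\|}{2|J(A)|}\|h\|.$$

**(iii)** *If $\operatorname{rank}A=m$, then $\|\nabla J(A)\|\le2\|A^+\|\,|J(A)|$.*

**Proof.** Since $Q^TP$ is real and symmetric, the number $(\overline{Q\eta})^TP\eta$ is real for all $\eta\in\mathbb C^m$. If $P\eta=\mathrm iAA^TQ\eta$ with $\eta\ne0$, this number equals $\mathrm i\|A^TQ\eta\|^2$. Thus $A^TQ\eta=0$, $P\eta=0$, and $Q\eta\ne0$. The real or the imaginary part of $Q\eta$ is then a nonzero element of $V\cap\ker A^T$. The converse is immediate, and (i) follows.

Let $J(A)\ne0$, and put $Y:=Q(P-\mathrm iAA^TQ)^{-1}$ and $G:=\mathrm iA^TY$. The identity $P^TQ=Q^TP$ gives $Y^T=Y$. Hence the derivative of $J$ in a direction $E$ is
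$$-\mathrm iJ(A)\operatorname{tr}\big(Y(EA^T+AE^T)\big)=-2J(A)\operatorname{tr}(GE),$$
that is, $\nabla J(A)=-2J(A)G^T$. Given $h$, the vectors $\eta:=(P-\mathrm iAA^TQ)^{-1}h$ and $\xi_0:=Gh$ satisfy
$$P\eta=A\xi_0+h,\qquad A^TQ\eta=-\mathrm i\xi_0.\tag{3.3}$$
For real $h$, let $\xi_1$ and $b_1$ be the real parts of $\xi_0$ and $Q\eta$. Then $(A\xi_1+h,b_1)\in L$, and both $\|\xi_1\|$ and $\|A^Tb_1\|$ are at most $\|G\|\,\|h\|$. Applying (3.2) to $(\xi-\xi_1,b-b_1)$ proves (ii).

If $\operatorname{rank}A=m$, then $J(A)\ne0$ by (i), and $h=AA^+h$ for all $h\in\mathbb C^m$. By (3.3), the real number $(\overline{Q\eta})^TP\eta$ equals $\mathrm i\,\overline{\xi_0}^{\,T}(\xi_0+A^+h)$. So $\operatorname{Re}\overline{\xi_0}^{\,T}(\xi_0+A^+h)=0$, which gives $\|\xi_0\|\le\|A^+h\|$ and proves (iii). $\triangle$

Equip the space of complex polynomials of degree at most $2m$ on $\mathbb R^{m\times n}$ with a Euclidean norm. Let $\widehat\Lambda$ consist of the triples $(z,\lambda,\pm J/\|J\|)$, where $(z,\lambda)\in\Lambda_j$ for some $j$ and the polynomial $J$ of the tangent space to $\Lambda_j$ at $(z,\lambda)$ is not identically zero. Define the set of *critical jets*
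$$\mathcal B:=\{(z,A,A^T\lambda)\mid(z,\lambda,J)\in\operatorname{cl}\widehat\Lambda,\ J(A)=0\}\subset\mathbb R^m\times\mathbb R^{m\times n}\times\mathbb R^n.$$
It does not depend on $\varphi_0$ or $\Phi$. It matters that we normalize before taking the closure: the polynomial of a limiting tangent space may vanish identically, whereas a limit of normalized polynomials cannot.

**Lemma 3.2 (dimension of the set of critical jets).** *The set $\mathcal B$ is definable and $\dim\mathcal B\le m+mn-\kappa-1$.*

**Proof.** Tangent bundles of definable manifolds are definable. So $\widehat\Lambda$ and $\mathcal B$ are definable, and $\dim\widehat\Lambda\le m$.

We first show that for every $(z,\lambda,J)\in\operatorname{cl}\widehat\Lambda$ the zero set of $J$ has dimension at most $mn-\kappa$. If $m\ge n$, this holds because $J\not\equiv0$. Let $m<n$. The inequality of Lemma 3.1(iii) passes to limits. If $J$ vanished at a matrix of rank $m$, Gronwall's inequality would make it vanish near that matrix, hence everywhere. So its zeros lie among the matrices of rank less than $m$, which have codimension $n-m+1=\kappa$.

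The frontier $\operatorname{cl}\widehat\Lambda\setminus\widehat\Lambda$ has dimension at most $m-1$. Its contribution to $\mathcal B$ thus has dimension at most $m-1+mn-\kappa$.

The contribution of $\widehat\Lambda$ itself is the image, under $(z,\lambda,A)\mapsto(z,A,A^T\lambda)$, of the set
$$D:=\{(z,\lambda,A)\mid J(A)=0\ \text{ for some }J\text{ with }(z,\lambda,J)\in\widehat\Lambda\},$$
and $\dim D\le m+mn-\kappa$. By Lemma 3.1(i), the zero set of the polynomial at $(z,\lambda)\in\Lambda_j$ is $\{A\mid N_{X_j}(z)\cap\ker A^T\ne\{0\}\}$, which does not depend on $\lambda$. Take $(z,\lambda,A)\in D$ and $0\ne b\in N_{X_j}(z)\cap\ker A^T$. By (2.2), the whole line $(z,\lambda+\mathbb Rb,A)$ lies in $D$, and it is mapped to a single point. All nonempty fibers are therefore infinite, and the image has dimension at most $\dim D-1$. $\triangle$

The next theorem shows that avoiding $\mathcal B$ can replace both reducibility and nondegeneracy.

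**Theorem 3.3 (Lipschitz continuity at noncritical jets).** *Let $\theta$ be definable, and let $x(\cdot,\cdot)$ be a branch around $(\bar w,\bar v)$ with value $\bar x$ there. Assume that (QC) holds, that $\nabla_w\Phi(\bar x,\bar w)$ is surjective, and that $(\bar z,\bar A,\bar v-F(\bar x,\bar w))\notin\mathcal B$. Then the branch is Lipschitzian around $(\bar w,\bar v)$.*

**Proof.** Choose a bounded open neighborhood $U$ of $(\bar x,\bar w)$ on which $\nabla_w\Phi$ is surjective. Then
$$\mathcal M_j:=\{(x,w,\lambda)\in U\times\mathbb R^m\mid(\Phi(x,w),\lambda)\in\Lambda_j\}$$
is a $\mathcal C^1$ manifold of dimension $N$. At its points we write $z=\Phi(x,w)$ and $A=\nabla_x\Phi(x,w)$, and we let $L$ be the tangent space to $\Lambda_j$ at $(z,\lambda)$ and $J$ its polynomial. Consider the $\mathcal C^1$ mapping $\Psi(x,w,\lambda):=(x,w,v)$ with $v:=F(x,w)+A^T\lambda$. Tangent vectors $(\dot x,\dot w,\dot\lambda)$ to $\mathcal M_j$ and their images are described by
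$$(A\dot x+\nabla_w\Phi\,\dot w,\dot\lambda)\in L,\qquad\dot v=H\dot x+A^T\dot\lambda+H'\dot w,\tag{3.4}$$
where $H'$ is the mixed Hessian of $\varphi_0+\langle\lambda,\Phi\rangle$.

Let $O$ be a small open ball around $(\bar w,\bar v)$. Put $\Gamma:=\{(x(w,v),w,v)\mid(w,v)\in O\}$ and $E_j:=\mathcal M_j\cap\Psi^{-1}(\Gamma)$. These are Borel sets, and $\Gamma=\bigcup_j\Psi(E_j)$ by (2.2). By (QC), the quantities $\lambda$, $H$, and $H'$ are bounded on each $E_j$.

*Step 1: if $O$ is small enough, then $\|\nabla J(A)\|\le C|J(A)|$ at all points of the sets $E_j$ where $J(A)\ne0$.* Otherwise there are such points with $(w_k,v_k)\to(\bar w,\bar v)$ and $\|\nabla J_k(A_k)\|/|J_k(A_k)|\to\infty$. Normalize $J_k$. Along a subsequence, $(z_k,\lambda_k,J_k)\to(\bar z,\lambda,J)\in\operatorname{cl}\widehat\Lambda$, where $\bar A^T\lambda=\bar v-F(\bar x,\bar w)$. The reference jet is not in $\mathcal B$, so $J(\bar A)\ne0$. The ratios therefore stay bounded, a contradiction.

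*Step 2.* Call a point of $E_j$ *good* if $J(A)\ne0$ and (3.2) holds there with the constant $\ell$ from (2.1). We claim that $\Psi$ maps the remaining points of $E_j$ into an $\mathcal H^N$-null set.

If $J(A)=0$, then Lemma 3.1(i) gives a tangent vector $(0,0,b)\ne0$ annihilated by the derivative of $\Psi$. By the area formula, these points have an $\mathcal H^N$-null image.

On the open part of $\mathcal M_j$ where $J(A)\ne0$ we have $A\mathbb R^n+T_{X_j}(z)=\mathbb R^m$. So the projection to $w$ is a submersion there, and $\mathcal M_j$ is locally a product with $n$-dimensional fibers $\{w=\text{const}\}$. By the theorems of Fubini and Lebesgue, almost every point of $E_j$ in this part is a density point of $E_j$ within its own fiber. At such a point, every tangent direction to the fiber is a limit of secant directions to points of $E_j$ in the fiber. Along these secants (2.1) applies. Hence $\|\dot x\|\le\ell\|\dot v\|$ whenever $\dot w=0$ in (3.4), which is (3.2). Since $\Psi$ takes null subsets of $\mathcal M_j$ to $\mathcal H^N$-null sets, the claim follows.

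*Step 3.* At a good point, Step 1, Lemma 3.1(ii), and (3.4) give
$$\|\dot x\|\le C_1\|(\dot w,\dot v)\|$$
with $C_1$ independent of the point. If $(\dot w,\dot v)=0$, then $\dot x=0$ and $\dot\lambda\in V\cap\ker A^T=\{0\}$. By the inverse function theorem, $\Psi$ maps a neighborhood of the good point in $\mathcal M_j$ onto the graph of a function of $(w,v)$ with Lipschitz constant $C_2:=C_1+1$. Thus $\Gamma$ is covered by countably many graphs of $C_2$-Lipschitz functions and an $\mathcal H^N$-null set $\Gamma_0$.

Fix a direction in $\mathbb R^N$. By the coarea inequality [8, 2.10.25], for almost every line in this direction the part of $\Gamma_0$ above the line is $\mathcal H^1$-null. Let $I\subset O$ be a segment of such a line. It splits into countably many disjoint Borel sets on which $x(\cdot,\cdot)$ is $C_2$-Lipschitz, and a remainder whose image is $\mathcal H^1$-null. The set $x(I)$ is connected, so
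$$\operatorname{diam}x(I)\le\mathcal H^1(x(I))\le C_2\,\mathcal H^1(I).$$
By continuity the resulting bound between endpoints holds for all segments in $O$, which completes the proof. $\triangle$

We can now derive the first main result.

**Theorem 3.4 (full stability outside codimension $\kappa+1$).** *Let $\theta$ be definable, let $\bar x$ be a fully substable minimizer of $\mathcal P(\bar w,\bar v)$, and let (QC) and (AP) hold. Then there are a neighborhood $O$ of $(\bar w,\bar v)$ and a relatively closed set $Z\subset O$ of Hausdorff dimension*
$$\dim_HZ\le N-2-\max\{n-m,0\}$$
*such that $M_\gamma(w,v)$ is a fully stable minimizer of $\mathcal P(w,v)$ for every $(w,v)\in O\setminus Z$. Under (QC) and (AP), the same bound holds locally for the exceptional set of any branch, whether or not it consists of minimizers.*

**Proof.** By Proposition 2.3 it suffices to treat branches. By (AP), the mapping
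$$(x,w,v)\mapsto\big(\Phi(x,w),\nabla_x\Phi(x,w),v-F(x,w)\big)\tag{3.5}$$
is a $\mathcal C^1$ submersion near the reference triple. By Lemma 3.2, $\mathcal B$ is a finite union of $\mathcal C^1$ manifolds of codimension at least $n+\kappa+1$. Its preimage in $\mathbb R^{n+N}$ is therefore a finite union of $\mathcal C^1$ manifolds of dimension at most $N-\kappa-1$. Theorem 3.3, applied at each point of a small neighborhood $O$, shows that $Z$ lies in the projection of this preimage to the variables $(w,v)$. $\triangle$

Families with few parameters miss the exceptional set altogether after almost any affine perturbation.

**Corollary 3.5 (generic families are fully stable throughout).** *Let $\theta$ be definable, let $\varphi_0$ and $\Phi$ be any $\mathcal C^2$ data, and let $d\le\kappa$; in particular, $d=1$ is always allowed. Then almost every $(A,u,v)$ has the following property. For every $w$, each local minimizer of*
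$$\varphi_0(x,w)+\theta(\Phi(x,w)+Ax+u)-\langle v,x\rangle$$
*that satisfies (QC) and is fully substable with basic parameter $(w,u)$ is fully stable.*

**Proof.** With basic parameter $(w,A,u)$, the mapping (3.5) is a submersion everywhere. The preimage of $\mathcal B$ has dimension at most $d+mn+m+n-\kappa-1<mn+m+n$, so its projection to $(A,u,v)$ is a null set. For $(A,u,v)$ outside this set, apply Theorem 3.3 and Proposition 2.3. $\triangle$

For instance, consider the moving sets $\{x\mid A(s)x+u(s)\in\Theta\}$, $s\in\mathbb R$, with $\mathcal C^2$ coefficients and any closed convex definable $\Theta$. After almost every constant shift of the coefficients, the projection of almost every point onto these sets is Lipschitzian around *each* $s$ at which the set is nonempty and the Robinson constraint qualification holds. This is a counterpart of [15, Lemma 5.3] without reducibility or nondegeneracy.

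## 4 Lipschitzian Estimates for Arbitrary Convex Outer Functions

Convexity cannot replace definability in Theorem 3.4.

**Example 4.1 (an exceptional set of positive measure).** Let the distinct lines $\{z\mid\langle a_j,z\rangle=b_j\}$, $\|a_j\|=1$, be dense among all lines in $\mathbb R^2$. Put $\theta(z):=\sum_j2^{-j}(|\langle a_j,z\rangle-b_j|-|b_j|)$, and minimize $\frac12x^2+\theta(Ax+u)-vx$ over $x\in\mathbb R$ with $w=(A,u)\in\mathbb R^2\times\mathbb R^2$.

Suppose that $A\neq0$ and that the solution $x$ gives a point $z=Ax+u$ lying on none of the lines. Then $\theta$ is differentiable at $z$. Choose lines with indices $j=j_k$ converging to $z+\mathbb RA$, points $z_k\to z$ lying on line $j_k$ only, and $A_k\to A$ with $0\ne\langle a_j,A_k\rangle\to0$. The series with the $j$th term removed has a gradient $\lambda_k$ at $z_k$, and $\lambda_k\to\nabla\theta(z)$. Hence
$$(A_k,\ z_k-A_kx,\ x+\langle A_k,\lambda_k\rangle)\to(A,u,v).$$
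The subdifferential of the shortened series is continuous at $z_k$. So, under small changes of the second component of these parameters, the optimality condition is still met on line $j$. The Lipschitz modulus there is at least $1/|\langle a_j,A_k\rangle|\to\infty$, and thus $(A,u,v)\in Z$.

For almost every $(A,u)$, all but countably many $x$ are of the kind considered. Since $v\mapsto x$ is nonexpansive and onto, $|Z|>0$. $\triangle$

What survives is a Lipschitz estimate with one of the two parameters held fixed. For a branch on $O$, define the lower semicontinuous function
$$K(w,v):=\sup\left\{\frac{\|x(w',v')-x(w,v)\|}{\|(w',v')-(w,v)\|}\ \middle|\ (w',v')\in O\setminus\{(w,v)\}\right\}.$$
In many dimensions, integral bounds on derivatives do not control $K$, since they allow thin spikes. The next lemma shows that a thin spike in a difference of convex functions requires curvature in at least two directions. For a positive semidefinite matrix $W$, let $\sigma(W)$ be the sum of its principal minors of order at least two. This quantity is invariant under orthogonal changes of basis. Let $B_r$ be the closed ball of radius $r$ about the origin.

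**Lemma 4.2 (oscillation of a difference of convex functions).** *There is $c_0=c_0(m)>0$ such that, if $f,g\colon\mathbb R^m\to\mathbb R$ are convex and $\mathcal C^2$ and the oscillation of $f-g$ on $B_1$ is at least $4$, then*
$$\int_{B_3}\big(\|\nabla(f-g)\|+\sigma(\nabla^2f)+\sigma(\nabla^2g)\big)\ge c_0.$$

**Proof.** After adding a constant to $f$ and possibly interchanging the functions, $D:=g-f$ has mean zero on $B_3$ and $D(\zeta_0)\ge2$ for some $\zeta_0\in B_1$. Subtract from both functions the affine tangent to $g$ at $\zeta_0$. Then $g\ge0$ and $f(\zeta_0)\le-2$, so $D\ge1$ on the convex body
$$\Omega:=\{\zeta\in\zeta_0+B_1\mid f(\zeta)\le-1\}.$$
For $\zeta\in\Omega$ and a unit vector $e$ we have $1\le\int_0^1(|D|+\|\nabla D\|)(\zeta+se)\,ds$. By Fubini's theorem and the Poincaré inequality, every hyperplane projection of $\Omega$ has $(m-1)$-volume at most $C\int_{B_3}\|\nabla D\|$.

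By John's theorem, $\Omega$ contains an ellipsoid and lies in its concentric $m$-fold dilate. Let $k$ be the number of semiaxes shorter than $1/(8m)$. If $k\le1$, the projection along the shortest axis has volume bounded below, and we are done.

Let $k\ge2$, and let $T$ be the span of the $k$ short axes. Slices of $\Omega$ parallel to $T$ have diameter less than $1/4$. On $\Omega':=\frac12(\zeta_0+\Omega)$ we have $f\le-3/2$. For $\zeta\in\Omega'$, the disc $\Delta:=\zeta+(T\cap B_{1/2})$ lies in $\zeta_0+B_1$ and its relative boundary misses $\Omega$, so $f>-1$ on that boundary. Hence, for each $p\in T\cap B_1$, the function $f-\langle p,\cdot\rangle$ attains its minimum over $\Delta$ in the relative interior. The gradient image of $f|_\Delta$ thus contains $T\cap B_1$, and
$$\int_\Delta\sigma(\nabla^2f)\ge\int_\Delta\det\nabla^2(f|_\Delta)\ge\mathcal H^k(T\cap B_1).$$
The projection of $\Omega'$ to $T^\perp$ contains a ball of radius $1/(16m)$. Integrating over this ball finishes the proof. $\triangle$

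We apply the lemma to the model problem
$$e(A,u,y):=\min_x\Big\{\tfrac12\|x-y\|^2+\theta(Ax+u)\Big\},$$
where $\theta$ is convex with Lipschitz constant $R$. The minimizer $\Pi(A,u,y)$ is nonexpansive in $y$ and satisfies $\Pi=y-A^T\lambda$ with $\lambda\in\partial\theta(A\Pi+u)$. When $u$ is replaced by $u+h$, monotonicity of $\partial\theta$ gives for the increments
$$\|\Delta\Pi\|^2\le\langle\Delta\lambda,h\rangle\le2R\|h\|.\tag{4.1}$$
Put $K_0(A,u,y):=\sup_{h\ne0}\|\Pi(A,u+h,y)-\Pi(A,u,y)\|/\|h\|$.

**Lemma 4.3 (estimate for the model problem).** *For each bounded measurable set $\mathcal D$ of triples $(A,u,y)$ there is $C$, depending only on $\mathcal D,R,m,n$, such that $|\mathcal D\cap\{K_0>t\}|\le Ct^{-\kappa-2}$ for all $t>0$.*

**Proof.** Mollifying $\theta$ preserves $R$ and approximates $\Pi$ uniformly. By Fatou's lemma we may therefore assume that $\theta$ is smooth. We may also assume $t\ge8$. Then $e$ is smooth and convex in $u$, with $\nabla_ue=\lambda$ and $\nabla_ye=y-\Pi$. Write $\Pi_u$ and $\lambda_u$ for the derivatives in $u$. The mapping $u\mapsto u+\lambda$ is injective and moves points by at most $R$. Together with (4.1) this gives
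$$\|\Pi_u\|^2\le\det(I+\lambda_u),\qquad\int_{B_\rho}\det(I+\lambda_u)\,du\le|B_{\rho+R}|.\tag{4.2}$$

*Step 1: a covering argument for fixed $A$.* Suppose that $K_0(A,u,y)>t$. Choose $h$ and a unit vector $\xi$ with
$$\langle\xi,\Pi(A,u,y)-\Pi(A,u+h,y)\rangle>t\delta=:8r,\qquad\delta:=\|h\|.$$
By (4.1), $\delta\le2R/t^2$, so $\delta$ and $r$ are bounded. For $\|y'-y\|\le r$ consider the convex functions
$$f(\zeta):=r^{-2}e(A,u+\delta\zeta,y'+r\xi),\qquad g(\zeta):=r^{-2}e(A,u+\delta\zeta,y').$$
Their difference is
$$(f-g)(\zeta)=r^{-2}\int_0^r\langle\xi,\,y'+s\xi-\Pi(A,u+\delta\zeta,y'+s\xi)\rangle\,ds.$$
Since $\Pi$ is nonexpansive in $y$, we get $(f-g)(h/\delta)-(f-g)(0)\ge4$. Also, $\|\nabla(f-g)\|$ is at most $8/t$ times the average of $\|\Pi_u\|$ over $s\in[0,r]$. Each Hessian equals $(8/t)^2\lambda_u$ at the corresponding point, so $\sigma$ of it is at most $(8/t)^4\det(I+\lambda_u)$. Put $c_1:=c_0/(16|B_3|)$ and
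$$\psi_t:=t^{-1}(\|\Pi_u\|-c_1t)_++t^{-4}\det(I+\lambda_u).$$
Apply Lemma 4.2, use $\|\Pi_u\|\le c_1t+(\|\Pi_u\|-c_1t)_+$, and average over $y'$. It follows that the mean of $\psi_t$ over $(u+B_{3\delta})\times(y+B_{2r})$ is at least $c(m,n)>0$. For fixed $t$, these products are balls of a single norm. Vitali's covering lemma now gives
$$|\{(u,y)\mid(A,u,y)\in\mathcal D,\ K_0>t\}|\le C\int_{\mathcal D'}\psi_t\,du\,dy\tag{4.3}$$
with a bounded set $\mathcal D'$ independent of $A$ and $t$.

*Step 2: the case $m\le n$.* By (4.2), the right-hand side of (4.3) is at most $Ct^{-2}$. If $\operatorname{rank}A=m$, then $\langle\Delta\lambda,h\rangle=-\langle\Delta\Pi,A^+h\rangle$, so (4.1) yields $K_0\le\|A^+\|$. Hence only matrices with smallest singular value below $1/t$ contribute. Such a matrix has a row within $\sqrt m/t$ of the span of the other rows. In a bounded set these matrices have measure at most $Ct^{-\kappa}$, and the estimate follows.

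*Step 3: the case $m>n$, where $\kappa=1$.* The second term of $\psi_t$ contributes $O(t^{-4})$ by (4.2). It remains to show, for each entry $\pi$ of $\Pi_u$, that the integral of $(|\pi|-\tau)_+$ over a bounded set of triples is $O(\tau^{-2})$.

Substitute $u=z-Ax$ and $y=x+A^T\nabla\theta(z)$. This is a diffeomorphism under which bounded sets correspond to bounded sets. Its Jacobian has absolute value $D:=\det(I+A^TWA)$, where $W:=\nabla^2\theta(z)$. Furthermore,
$$\Pi_u=-(I+A^TWA)^{-1}A^TW=-(\nabla_AD)^T/(2D).$$
Thus $\pi=-D'/(2D)$, where the prime denotes differentiation in one entry $s$ of $A$.

By the Cauchy-Binet formula, $D$ is the sum of the squared maximal minors of the matrix obtained by stacking $I$ on $W^{1/2}A$. A change of $s$ is a rank-one change of this matrix, so each minor is affine in $s$. Therefore $D=\alpha(s-s_0)^2+\beta$ with $\alpha,\beta\ge0$, and
$$\int_{\mathbb R}(|\pi|-\tau)_+D\,ds\le\alpha\int_{\mathbb R}(|s|-\tau s^2)_+\,ds=\frac{\alpha}{3\tau^2}\le\frac1{2\tau^2}\int_{-1}^1D\,ds.$$
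Integrate over $x$, $z$, and the other entries of $A$ in bounded sets. The resulting integral of $D$ is the measure of a bounded set of triples $(A,u,y)$, and the proof is complete. $\triangle$

To return to $\mathcal P(w,v)$ we use coordinates supplied by (AP). There is a linear mapping $\omega\colon\mathbb R^d\to\mathbb R^{d-m-mn}$ such that $\chi(x,w):=(x,\Phi,\nabla_x\Phi,\omega(w))$ is a $\mathcal C^1$ diffeomorphism of a neighborhood of $(\bar x,\bar w)$ onto a bounded open box, with bounded derivatives in both directions. Write $w=w(x,z,A,\omega)$ for the inverse. Given a Lipschitzian mapping $p\mapsto(z(p),\lambda(p))$ on $\mathbb R^m$, define
$$\Xi(x,A,\omega,p):=\big(w,\ F(x,w)+A^T\lambda(p)\big),\qquad w=w(x,z(p),A,\omega).\tag{4.4}$$

**Lemma 4.4 (Jacobian formula).** *Wherever $P:=\nabla z(p)$ and $Q:=\nabla\lambda(p)$ exist,*
$$c\,|\det\mathbf M_H|\le|\det\nabla\Xi|\le C\,|\det\mathbf M_H|,\qquad\mathbf M_H:=\begin{pmatrix}H&A^TQ\\-A&P\end{pmatrix}.$$

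**Proof.** The two mappings that take $(x,w,p)$ to
$$\big(w,\ F+\nabla_x\Phi^T\lambda(p),\ z(p)-\Phi\big)\quad\text{and}\quad\big(x,\ \nabla_x\Phi,\ \omega(w),\ p,\ z(p)-\Phi\big)$$
have Jacobians $\pm\det\mathbf M_H$ and $\pm\det\nabla\chi$. The first, composed with the inverse of the second, preserves the last component and reduces to $\Xi$ where that component is zero. $\triangle$

Here is the second main result. By Proposition 2.3 it applies to fully substable minimizers.

**Theorem 4.5 (Lipschitzian estimates outside small sets).** *Let $\theta$ be any proper l.s.c. convex function. Let $x(\cdot,\cdot)$ be an isolated branch through $(\bar w,\bar v,\bar x)$, and let (QC) and (AP) hold. Then there are a neighborhood $O$ of $(\bar w,\bar v)$ and a constant $C$ such that*
$$|\{(w,v)\in O\mid K(w,v)>t\}|\le C\,t^{-3-\max\{n-m,0\}}\quad\text{for all }t>0.$$

**Proof.** *Step 1: reduction to Lipschitzian $\theta$.* Take $R$ strictly larger than a bound for all multipliers near the reference triple, and put $\hat\theta(z):=\inf_{z'}\{\theta(z')+R\|z-z'\|\}$. This function is convex with Lipschitz constant $R$, and its conjugate is $\theta^*+\delta_{B_R}$. So $\partial\theta$ and $\partial\hat\theta$ have the same graph in the region $\|\lambda\|<R$.

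The multiplier set for $\hat\theta$ at the reference triple is convex and meets the open ball $\|\lambda\|<R$ in a nonempty compact set. It therefore lies in that ball. Since $\partial\hat\theta$ is bounded and has closed graph, so do the multiplier sets at nearby triples. Replacing $\theta$ by $\hat\theta$ thus leaves $S$ locally unchanged.

Choose $\mu>0$ such that, near $(\bar x,\bar w)$,
$$\|\Phi(x',w')-\Phi(x,w)-\nabla_x\Phi(x,w)(x'-x)\|\le\mu\|w'-w\|+\mu\|x'-x\|^2.\tag{4.5}$$
Multiplying $\theta$, $\varphi_0$, and $v$ by a small constant, we may assume that $4R\mu\le1$.

*Step 2: comparison with the model problem.* Let $O$ be small and let $(w,v),(w',v')\in O$. Take $x=x(w,v)$ with a multiplier $\lambda$, and put
$$A:=\nabla_x\Phi(x,w),\qquad u:=\Phi(x,w)-Ax,\qquad y:=x+A^T\lambda.$$
Then $x=\Pi(A,u,y)$. If $\|u'-u\|\le2\mu\|w'-w\|$, the point $x':=\Pi(A,u',y)$ satisfies $\|x'-x\|^2\le\|w'-w\|$ by (4.1). By (4.5), the continuous mapping $u'\mapsto\Phi(x',w')-Ax'$ takes this ball of vectors $u'$ into itself. It has a fixed point by Brouwer's theorem.

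At the fixed point there is $\lambda'\in\partial\theta(\Phi(x',w'))$ with $A^T(\lambda'-\lambda)=x-x'$. Hence $x'\in S(w',v'')$ for $v'':=F(x',w')+\nabla_x\Phi(x',w')^T\lambda'$, and
$$\|v''-v\|\le C(\|x'-x\|+\|w'-w\|).$$
The branch is isolated and $O$ is small, so $x'=x(w',v'')$. We also have $\|x'-x\|\le2\mu K_0(A,u,y)\|w'-w\|$. Comparing $x(w',v'')$ with $x(w',v')$ by (2.1), we arrive at
$$K(w,v)\le C\big(1+K_0(A,u,y)\big).\tag{4.6}$$

*Step 3: comparison of measures.* In (4.4), let $z(p)$ be the proximal point of $\theta$ at $p$ and let $\lambda(p):=p-z(p)$. This parameterizes $\operatorname{gph}\partial\theta$. The domain of $\Xi$ is open and bounded, and its range contains $O$. The triple $(A,u,y)$ of Step 2 equals
$$\Xi_0(x,A,p):=\big(A,\ z(p)-Ax,\ x+A^T\lambda(p)\big),$$
and $\det\nabla\Xi_0=\pm\det\mathbf M_I$.

We claim that $|\det\mathbf M_H|\le C|\det\mathbf M_I|$. Monotonicity gives $\langle P\eta,Q\eta\rangle\ge0$. So $\mathbf M_I(\xi,\eta)=(a,0)$ implies $\|\xi\|^2\le\langle a,\xi\rangle$. If $\mathbf M_I$ is singular, its null vectors have $\xi=0$ and are also null vectors of $\mathbf M_H$. Otherwise the upper left block $X$ of $\mathbf M_I^{-1}$ has norm at most one, and $\det\mathbf M_H=\det\mathbf M_I\cdot\det(I+(H-I)X)$. This proves the claim.

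The fibers of $\Xi_0$ are convex, because $(A,u,y)$ determines $x$ and $z$ and multiplier sets are convex. By the area formula, almost all fibers meet a given bounded open set in finitely many points, hence in at most one. Using (4.6), Lemma 4.4, and the area formula for both mappings, we obtain for large $t$
$$|O\cap\{K>t\}|\le\int_{\{K_0\circ\Xi_0>ct\}}|\det\nabla\Xi|\le C\,|\mathcal D\cap\{K_0>ct\}|$$
with a bounded set $\mathcal D$. Lemma 4.3 completes the proof. $\triangle$

## 5 Sharpness and Applications to Minimax Problems

Both exponents are attained at every degenerate point of the following kind.

**Theorem 5.1 (lower bounds at degenerate points).** *Let $\theta$ be convex with $\operatorname{int}\partial\theta(\bar z)\ne\emptyset$, and let $\operatorname{rank}\bar A<m\le n$. Let (AP) hold, and let $x(\cdot,\cdot)$ be an isolated branch through $(\bar w,\bar v,\bar x)$. Then for every sufficiently small neighborhood $O$ of $(\bar w,\bar v)$ there is $c>0$ such that*
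$$\dim_H(Z\cap O)\ge N-\kappa-1,\qquad|O\cap\{K>t\}|\ge c\,t^{-\kappa-2}\quad\text{for all large }t.$$

**Proof.** Use (4.4) with $z(p):=\bar z$ and $\lambda(p):=p$. Let $(x,A,\omega)$ range over a small box around its reference value. Let $p$ range over a small open ball contained in $\partial\theta(\bar z)$ and close to a reference multiplier. Then $\Xi$ is a $\mathcal C^1$ mapping into $O$. Since the branch is isolated, its value at $\Xi(x,A,\omega,p)$ is $x$. Hence the value of $\Xi$ determines $x$, $A$, $\omega$, and $A^Tp$.

On the part of the domain where $\operatorname{rank}A=m$, the mapping $\Xi$ is therefore injective. Its image is open by invariance of domain, and $\Phi(x(w,v),w)=\bar z$ on this image. Take a unit vector $\eta$ with $\|A^T\eta\|=1/\|A^+\|$. By (AP), $\|\nabla_w\Phi^T\eta\|\ge c$. Move $w$ in the direction $\nabla_w\Phi^T\eta$ and expand the constant function $\langle\eta,\Phi(x(w,v),w)\rangle$ to first order. This gives
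$$\limsup_{w'\to w}\frac{\|x(w',v)-x(w,v)\|}{\|w'-w\|}\ge c\|A^+\|.\tag{5.1}$$

Next, fix $w$ and differentiate (2.1) along the manifold of pairs $(x,p)$ with $\Phi(x,w)=\bar z$. We get $\|\xi\|\le\ell\|H\xi+A^Tb\|$ for all $\xi\in\ker A$ and all $b$. The compression $H_0$ of $H$ to $\ker A$ thus satisfies $\|H_0^{-1}\|\le\ell$. By Lemma 4.4,
$$|\det\nabla\Xi|\ge c\,|\det H_0|\det(AA^T)\ge c\det(AA^T).\tag{5.2}$$

The box contains a matrix $A_0$ of rank $m-1$, say with its first $m-1$ rows independent. Consider the matrices near $A_0$ whose last row is at a distance between $\varepsilon/2$ and $\varepsilon$ from the span of the others. They form a set of measure at least $c\varepsilon^\kappa$, on which $\|A^+\|\ge1/\varepsilon$ and $\det(AA^T)\ge c\varepsilon^2$. By (5.1) and (5.2), $K\ge c/\varepsilon$ on a set of measure at least $c\varepsilon^{\kappa+2}$.

Finally, restrict $A$ to the matrices of rank $m-1$ near $A_0$ and fix the last coordinate of $p$. This defines a manifold of dimension $N-\kappa-1$. On it $A^Tp$ determines $p$, so $\Xi$ is injective. By the constant rank theorem, $\Xi$ is an immersion on a nonempty open subset of this manifold. The image lies in $Z$ by (5.1), because each of these matrices is a limit of matrices of rank $m$ with $\|A^+\|\to\infty$. $\triangle$

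In particular, Theorems 3.4 and 4.5 are sharp for all $n$ and $m$. Take $k:=\min\{m,n\}$, $\theta(z):=\max\{0,z_1,\dots,z_k\}$, $\varphi_0:=\frac12\|x\|^2$, and $\Phi:=Ax+u$ near $(A,u,v)=0$. The solution depends only on $v$ and the first $k$ rows of $(A,u)$, to which Theorem 5.1 applies.

The theorem also covers constraints $\Phi\in\Theta$ that are $\mathcal C^2$-reducible, in the sense used in [15], to a convex set in $\mathbb R^k$ with pointed tangent cone, provided that $k\le n$. The reduction preserves (AP), produces a normal cone with nonempty interior, and turns degeneracy into rank deficiency.

Now consider the minimax problem of minimizing $\max_i\varphi_i(x,w)-\langle v,x\rangle$ with finitely many $\mathcal C^2$ functions. Let $\varphi_0,\dots,\varphi_m$, $m\ge1$, be those active at $(\bar x,\bar w)$. Locally this is $\mathcal P(w,v)$ with
$$\theta(z)=\max\{0,z_1,\dots,z_m\},\qquad\Phi=(\varphi_1-\varphi_0,\dots,\varphi_m-\varphi_0).$$
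The nondegeneracy condition of [15, Theorem 6.2] says that the active gradients are affinely independent. The next result describes what happens when it fails.

**Corollary 5.2 (degenerate minimax problems).** *Let $\bar x$ be a fully substable minimizer of the minimax problem. Assume (AP), and assume that the $m+1$ active gradients are affinely dependent. The following hold on every sufficiently small neighborhood of $(\bar w,\bar v)$.*

**(i)** *If $m\le n$, then the set of parameters at which full stability fails has Hausdorff codimension exactly $n-m+2$, and for large $t$*
$$c\,t^{-(n-m+3)}\le|\{K>t\}|\le C\,t^{-(n-m+3)}.$$

**(ii)** *If $m>n$, then this set has codimension at least two, and $|\{K>t\}|\le Ct^{-3}$.*

**Proof.** The function $\theta$ is convex, semialgebraic, and Lipschitzian, and $\partial\theta(0)$ is a simplex of full dimension. Affine dependence of the active gradients means that $\operatorname{rank}\bar A<m$. Combine Proposition 2.3 with Theorems 3.4, 4.5, and 5.1. $\triangle$

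We finish by showing that Corollary 3.5 is not a consequence of generic nondegeneracy, and that it can fail with two parameters.

**Example 5.3 (one parameter versus two).** Let $a_0,\dots,a_n$ be the vertices of a simplex in $\mathbb R^n$ with the origin in its interior, and minimize
$$\tfrac12\|x\|^2+\max\{\langle a_0,x\rangle,\dots,\langle a_n,x\rangle,w\},\qquad w\in\mathbb R.$$
After any small tilt and any small affine perturbation of the pieces, the problem without the last piece is solved at the point where the first $n+1$ pieces agree. For one value of $w$ the last piece is active there too, and $n+2$ gradients in $\mathbb R^n$ are affinely dependent. So every such perturbed family passes through a degenerate problem. Nevertheless, by Corollary 3.5, almost all of these families are fully stable for every $w$.

In contrast, the minimizer of $\frac12x^2+|w_1x+w_2|-vx$ over $x\in\mathbb R$ equals $-w_2/w_1$ whenever $w_1\ne0$ and $|w_2+vw_1|\le w_1^2$. For no $v$ is it Lipschitzian around $w=0$. An affine perturbation of the inner function merely translates $w$, so in this two-parameter family the loss of full stability persists. $\triangle$
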